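# Where the Fast Rate Stops: The Minimax Excess Risk of Dropout for Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Kulkarni, Thakurta and Williams (2015) proved that dropout learns generalized linear models at the fast rate $1/n$. Their theorem needs a loss that is strongly convex in the prediction, which excludes the logistic loss used in their experiments. We determine how much of the fast rate survives for this loss. With $p$ features taking values $\pm1$ and $n$ samples, where $\log^2 n\le p\le n$, the minimax excess dropout risk is, up to logarithmic factors,
$$\frac pn+\frac{p^{1/4}}{\sqrt n}.$$
The fast rate therefore holds until $n\approx p^{3/2}$, and beyond that point no algorithm that outputs a linear model attains it.

The matching upper bound is achieved by dropout gradient descent with a vanishing weight decay. It holds for every distribution on binary features and needs no bound on the optimal weights. Without dropout, the same problem has constant minimax excess risk. With the usual Gaussian approximation of dropout, the rate is $p/n$ up to logarithmic factors, so the approximation changes the rate polynomially.

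## 1 Introduction

Dropout trains a model on examples whose features have been deleted at random. For generalized linear models (GLMs), its effect is usually explained by the curvature it adds to the objective. Jain et al. (2015, Theorem 3) turned this explanation into a finite-sample guarantee. Suppose that the loss is $G$-Lipschitz and $1$-strongly convex in the prediction, that $\|x\|_2\le B$, and that each feature has second moment at least $\Delta$. Then the excess dropout risk is $O((GB)^2\log n/(\Delta n))$, plus an optimization error.

The ratio $B^2/\Delta$ is always at least $p$, and equals $p$ for features in $\{-1,1\}^p$. Binary features are thus a best case for the theorem. The logistic loss, however, has curvature exponentially small in the margin. In this work we ask whether dropout supplies the missing curvature in this best case.

***Lower bounds for dropout.*** Every algorithm that outputs a weight vector has excess dropout risk $\Omega(p/n+p^{1/4}/\sqrt n)$ on some distribution, provided that $\log^2n\le p\le n$ (Theorem 1). Moreover, a guarantee of the form $K(p)/n$ for all $n$ requires $K(p)=e^{\Omega(p)}$.

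***Structure of the dropout optimum.*** The hard instance uses one weight of order $\sqrt p$. Without dropout, one can do much more damage by chaining features so that the optimal weights grow exponentially (Proposition 2). We prove that dropout defeats such chains, whatever the distribution (Theorem 3). This is the main technical step.

***Matching rates of convergence.*** Using this structure, we show that dropout gradient descent meets the lower bound up to logarithmic factors (Theorem 5). We also obtain the rate for Gaussian dropout (Theorem 8). The table summarizes the results for $\log^2n\le p\le n$. Each row measures excess risk under its own noise, against all of $\mathbb R^p$.

| Noise on the features | Minimax excess risk |
|---|---|
| None | $\Theta(1)$ |
| Dropout | $\widetilde\Theta(p/n+p^{1/4}/\sqrt n)$ |
| Gaussian dropout | $\widetilde\Theta(p/n)$ |

**Paper Organization:** Section 2 proves the lower bound, and Section 3 the structure theorem. Section 4 gives the upper bounds and compares our results with earlier work. Auxiliary proofs are in the appendices.

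## 2 Lower bounds for dropout logistic regression

In this section we construct two distributions that are hard to distinguish and for which no single model is nearly optimal.

***Problem Setting.*** An example is a pair $(x,y)\in\{-1,1\}^p\times\{-1,1\}$. The loss depends only on $z=yx$, whose unknown distribution we call $\tau$. Let $b$ be uniform on $\{0,1\}^p$ and independent of $z$, and let $w=z*b$ be the coordinatewise product. With $\ell(u)=\log(1+e^{-u})$, the dropout risk and its excess are
$$R(\theta)=\mathbb E\,\ell(\langle\theta,w\rangle),\qquad \mathcal E(\theta)=R(\theta)-\inf_{\theta'\in\mathbb R^p}R(\theta').$$
This is the risk studied by Jain et al., with their factor $2$ absorbed into $\theta$. We write
$$\mathcal M(n,p)=\inf_{\mathcal A}\sup_\tau\mathbb E\,\mathcal E(\mathcal A(z_1,\dots,z_n)).$$
Here $\mathcal A$ ranges over randomized algorithms that see $n$ unmasked i.i.d. samples and output a vector in $\mathbb R^p$. Access to $(x,y)$ would not help, since one may take $y\equiv1$.

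Put $s(u)=-\ell'(u)=1/(1+e^u)$ and $u_\pm=\max\{\pm u,0\}$. We use the facts
$$\ell(u)=\ell(-u)-u,\qquad u_-\le\ell(u)\le\min\{e^{-u},1+u_-\},\qquad |\ell'''|\le\ell''\le\tfrac14 .$$
The notation $\mathbb E[X;\Omega]$ means $\mathbb E[X\mathbf 1_\Omega]$. The letters $c,C$ denote positive absolute constants.

**Theorem 1 (Dropout lower bound).** *For all $1\le p\le n$, we have $\mathcal M(n,p)\ge cp/n$. If $C\le p\le n\le e^{cp}$, then also*
$$\mathcal M(n,p)\ge c\,\frac{p^{1/4}}{\sqrt n}\exp\left(-\frac{C\log^2n}{p}\right).$$

The exponential factor is a constant when $p\ge\log^2n$. Taking $n=\lfloor e^{c'p}\rfloor$ with $c'$ small gives $n\mathcal M(n,p)\ge e^{\Omega(p)}$.

The idea is as follows. Many weakly informative features each receive weight about $1/\sqrt p$. A rare example on which all of them are wrong has margin about $-\sqrt p$ under almost every mask, so its loss is essentially linear. One further feature is always correct on ordinary examples and nearly random on rare ones. Its weight can then vary over a range of length $\sqrt p$ with almost no curvature.

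*Proof of Theorem 1.* The first bound is a standard hypercube argument, given in Appendix A. We prove the second.

*The distributions.* Let $d=p-1$, index the coordinates by $0,\dots,d$, and set
$$\beta=\max\left\{\frac7{\sqrt d},\frac{320\log n}d\right\},\qquad\gamma=\beta^2d,\qquad\alpha=\frac{e^{-\gamma}}{\beta d},\qquad\epsilon=\frac1{4\sqrt{n\alpha}}.$$
Then $49\le\gamma\le49+320^2\log^2n/d$. For $c$ small and $C$ large, the hypotheses give $\beta\le1/64$ and $1/n\le\alpha\le1/2$.

For $\eta\in\{-\epsilon,0,\epsilon\}$, define $\tau_\eta$ as follows.

- With probability $1-\alpha$, set $z_0=1$ and draw $z_1,\dots,z_d$ independently with mean $\beta$.
- With probability $\alpha$, set $z_1=\dots=z_d=-1$ and draw $z_0$ with mean $\eta$.

Let $R_\eta$ and $\mathcal E_\eta$ be the corresponding risk and excess risk. Note that $R_\epsilon+R_{-\epsilon}=2R_0$.

Write $(u,t)$ for the vector $(u,t,\dots,t)$. Each coordinate takes both signs and may be the only one kept, so $R_0$ tends to infinity with $\|\theta\|_2$. By convexity and symmetry, it has a minimizer of the form $(u^*,t^*)$.

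*A flat direction.* Let $W=\sum_{j\ge1}w_j$ for an example of the first kind, and let $N\sim\mathrm{Bin}(d,1/2)$. Conditioning on $b_0$ and using $\ell(u)=\ell(-u)-u$ gives
$$R_\eta(u,t)=f(t)-\tfrac12\alpha\eta u+e_\eta(u,t),\tag{1}$$
where
$$\begin{aligned}f(t)&=\tfrac{1-\alpha}2\mathbb E\ell(tW)+\tfrac\alpha2\left(\mathbb E\ell(-tN)+\tfrac{td}2\right),\\ e_\eta(u,t)&=\tfrac{1-\alpha}2\mathbb E\ell(u+tW)+\tfrac\alpha2\mathbb E\ell(tN-z_0u)\ \ge0.\end{aligned}$$
In the last expectation $z_0$ has mean $\eta$.

By Hoeffding's inequality, each of the events $W<-d/32$ and $N<d/4$ has probability at most $e^{-d/2048}$. Let $t>0$ and $u\in\{td/16,td/8\}$. The arguments of $\ell$ in $e_\eta$ are at least $td/32$ outside these events, and are always at least $-td$. Hence
$$e_\eta(u,t)\le \bar e(t):=e^{-td/32}+(1+td)e^{-d/2048}.\tag{2}$$

*The optimal common weight is large.* For an example of the first kind and $j\ge1$,
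$$\mathbb Ee^{-\beta w_j}=\tfrac12(1+\cosh\beta-\beta\sinh\beta)\le e^{-\beta^2/5}.$$
Thus $f(\beta)\le\frac12e^{-\gamma/5}+e^{-\gamma}$. Also $\bar e(\beta)\le2e^{-\gamma}$, so $\min R_0\le4e^{-\gamma/5}$.

On the other hand, $\mathbb EW=\beta d/2$. For $t\le\beta/5$ and any $u$, Jensen's inequality gives
$$R_0(u,t)\ge\tfrac14\ell(\gamma/10)\ge\tfrac18e^{-\gamma/10}>4e^{-\gamma/5}.$$
Therefore $K:=t^*d\ge\beta d/5\ge64\log n$.

*Separation.* By (1) and (2), every $\theta\in\mathbb R^p$ satisfies
$$\mathcal E_\epsilon(\theta)+\mathcal E_{-\epsilon}(\theta)\ge2R_0(u^*,t^*)-R_\epsilon(K/8,t^*)-R_{-\epsilon}(K/16,t^*)\ge\frac{\alpha\epsilon K}{32}-2\bar e(t^*).$$
Here $\bar e(t^*)\le3K/n^2$, while $\alpha\epsilon\ge1/(4n)$. Since $n\ge C$, the right side is at least
$$\frac{\alpha\epsilon K}{64}\ge\frac1{1280}\sqrt{\frac{\beta d\,e^{-\gamma}}n}.\tag{3}$$

The Kullback–Leibler divergence between signs with means $\pm\epsilon$ is at most $3\epsilon^2$. By convexity, the divergence between $n$ samples from $\tau_\epsilon$ and from $\tau_{-\epsilon}$ is at most $3n\alpha\epsilon^2=3/16$. Pinsker's inequality bounds their total variation distance by $1/3$.

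It follows that any algorithm has expected excess risk at least one third of (3) under one of the two distributions. Since $\beta d\ge\sqrt p$, the bound on $\gamma$ finishes the proof. ∎

### 2.1 The roles of dropout and of binary features

A uniform rate against all of $\mathbb R^p$ is not automatic. The next proposition, proved in Appendix A, shows that it disappears if either ingredient of the setting is removed.

**Proposition 2.** *For $n\ge2$, the minimax excess risk is at least $c$ in each of these variants:*

*(a) there is no dropout ($w=z$), the features are binary, and $p\ge C\log n$;*

*(b) there is dropout, $p=1$, and $z$ may take any values in $[-1,1]$ subject to $\mathbb Ez^2\ge1/2$.*

## 3 Structure of the dropout optimum

We now show that the dropout optimum always resembles the one in the hard instance. It has a few large weights, and the remaining weights have small Euclidean norm. The large weights may exceed $\sqrt p$, but only if they rarely contribute to the gradient.

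**Theorem 3 (Structure of the optimum).** *Let $\tau$ be any distribution on $\{-1,1\}^p$. Let $0<\lambda\le1$ and $\Lambda=7+\lceil2\log(1/\lambda)\rceil$. Let $\theta$ minimize $R(\theta)+\frac\lambda2\|\theta\|_2^2$. Put $m=\langle\theta,w\rangle$ and $F_j=\mathbb E[s(m);w_j=\operatorname{sgn}\theta_j]$, with $\operatorname{sgn}0=1$. Then:*

*(i) $\sum_j\min\{\theta_j^2,1\}=O(\Lambda^3)$;*

*(ii) $\lambda|\theta_j|^3\le\theta_j^2F_j=O(\sqrt p\,\Lambda^{5/2})$ for every $j$;*

*(iii) $\Pr[m\le-t]=O(\sqrt p\,\Lambda^{11/2}/t^2)$ for every $t>0$.*

Part (ii) comes from a cancellation. If there are $r$ large weights, the optimal risk is $O(2^{-r})$. The following lemma shows that these $r$ weights can amplify $\theta_j^2F_j$, relative to the risk, by a factor of only $O(r2^r)$. It is essential that the base is the same in both bounds.

**Lemma 4 (Amplification by large weights).** *Let $0<a_1\le\dots\le a_r$ and $A>0$. Let $(z,\zeta)$ be any random pair with $z\in\{-1,1\}^r$ and $|\zeta|\le A$. Let $w=z*b$, where $b$ is uniform on $\{0,1\}^r$ and independent of this pair. Put $Y=(\zeta-\langle a,w\rangle)_+$. If $\mathbb E[w_i;Y>0]\ge0$ for every $i$, then for every $j$,*
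$$a_j^2\Pr[Y>0,\ w_j=1]\le(r+2)\,2^{r+1}A\,\mathbb EY.$$

*Proof.* Let $\bar b_i=w_i+\mathbf 1\{z_i=-1\}$. The vector $\bar b$ is uniform on $\{0,1\}^r$ and independent of $(z,\zeta)$. Also, $w_i=1$ implies $\bar b_i=1$. Changing $\bar b_i$ from $1$ to $0$ raises $\zeta-\langle a,w\rangle$ by $a_i$. So, for any event $\Omega$ determined by $z$,
$$a_i\Pr[Y>0,\ \bar b_i=1,\ \Omega]\le\mathbb E[Y;\Omega].\tag{4}$$

Let $S_k=2A+a_1+\dots+a_k$. Call $k$ a *jump* if $a_k>S_{k-1}$. At every other index, $S_k\le2S_{k-1}$. If there is no jump $k\le j$, then $a_j\le2^{j+1}A$ and (4) proves the claim. Assume from now on that such a jump exists.

*An inequality at each jump.* For a jump $k$, define
$$\Omega_k=\{z_i=-1\text{ for some }i\ge k\},\qquad Q_k=\Pr[Y>0,\Omega_k],\qquad G_k=\mathbb E[Y;\Omega_k].$$
We always have $\zeta-\sum_{i<k}a_iw_i\le S_{k-1}<a_k$. Consequently,
$$\text{outside }\Omega_k,\quad Y>0\ \text{ implies }\ w_i=\bar b_i=0\text{ for all }i\ge k.\tag{5}$$
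By (5) and the hypothesis, $\mathbb E[\sum_{i\ge k}a_iw_i;\,Y>0,\Omega_k]\ge0$. Hence
$$G_k\le S_{k-1}Q_k.\tag{6}$$

*An inequality between jumps.* Let $k'$ be the next jump after $k$. If there is none, take $k'=r+1$ and $\Omega_{k'}=\emptyset$. Put $t=k'-k$ and $\Omega=\Omega_k\setminus\Omega_{k'}$.

Suppose that $\Omega$ holds and $\bar b_i=0$ for all $i\ge k$. Then $\sum_{i\ge k}a_iw_i\le-a_k$, so the mean of $Y$ over the first $k-1$ mask bits is at least
$$-A-\tfrac12(S_{k-1}-2A)+a_k\ge a_k/2.$$
This case therefore has probability at most $(2/a_k)\mathbb E[Y;\Omega]$.

By (5) at $k'$, every other outcome in $\Omega\cap\{Y>0\}$ has $\bar b_i=1$ for some $k\le i<k'$. Applying (4), we get
$$\Pr[Y>0,\Omega]\le U\,\mathbb E[Y;\Omega],\qquad U=\frac2{a_k}+\sum_{k\le i<k'}\frac1{a_i}.\tag{7}$$

We claim that
$$S_{k'-1}U\le2^{t+2}-2.\tag{8}$$
To see this, add the indices $k,\dots,k'-1$ one at a time. After the first, the product is $3S_k/a_k\le6$. Suppose the current factors are $S$ and $U$, and the next weight is $a$. Then $S/a\ge1$, because its index is not a jump, and $aU\ge1$, because the weights are sorted. Thus $aU+S/a\le SU+1$, and
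$$(S+a)(U+1/a)\le2SU+2.$$
This proves (8) by induction.

*A potential.* We may assume that $\Pr[Y>0,w_j=1]>0$. By (5), both $Q_k$ and $G_k$ are then positive at every jump $k\le j$. At these jumps define $\Phi_k=G_k^2/Q_k$.

Take consecutive jumps $k<k'\le j$, put $t=k'-k$, and write $G_k=(1+x)G_{k'}$ with $x\ge0$. Combining (7), (8), and (6) at $k'$ gives
$$\frac{Q_k}{Q_{k'}}\le1+(2^{t+2}-2)x\le2^t\big((1-x)^2+4x\big)=2^t(1+x)^2.$$
Hence $\Phi_{k'}\le2^{k'-k}\Phi_k$.

At the first jump $k$, (6) gives $\Phi_k\le S_{k-1}G_k\le2^kA\,\mathbb EY$. By induction, $\Phi_k\le2^kA\,\mathbb EY$ at every jump $k\le j$.

Now let $k$ be the last jump with $k\le j$. Summing (7) over the jumps from $k$ onward gives $Q_k\le(r+2)G_k/a_k$, that is, $a_kG_k\le(r+2)\Phi_k$. Also $a_j\le2^{j-k}S_k\le2^{j-k+1}a_k$. By (4) and (5),
$$a_j^2\Pr[Y>0,w_j=1]\le a_jG_k\le2^{j-k+1}(r+2)\Phi_k\le(r+2)2^{j+1}A\,\mathbb EY.\qquad∎$$

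*Proof of Theorem 3.* By changing the signs of features, assume that $\theta\ge0$. Our choice of $\Lambda$ ensures $(1+4\Lambda)e^{-\Lambda}\le\lambda$. The optimality condition and two of its consequences are
$$\mathbb E[s(m)w]=\lambda\theta,\qquad F_j\ge\lambda|\theta_j|,\qquad\mathbb E[s(m)|w_j|]\le2F_j.\tag{9}$$

*Part (i).* The function $\ell(u)+4us(u)$ is at most $1-u_-$ for $u\le0$, and at most $(1+4u)e^{-u}\le2$ for $u\ge0$. Taking expectations at $u=m$ and using (9),
$$R(\theta)+4\lambda\|\theta\|_2^2\le2\Pr[m\le\Lambda]-\mathbb Em_-+\lambda.\tag{10}$$

Write $w=(z+\mu)/2$, where $\mu=z*(2b-\mathbf 1)$ is a uniform sign vector independent of $z$. Suppose that $\|\theta\|_2\ge1$ and
$$\langle\theta,\mu\rangle=X_0+X_1+\dots+X_k,\qquad k\le11\Lambda,$$
where the $X_i$ are symmetric, mutually independent, and independent of $z$. Suppose also that $\Pr[X_i\ge23\Lambda]\ge\pi$ for each $i\ge1$.

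Negating $X_i$ preserves the distribution and subtracts $X_i$ from $m$. Therefore
$$\Pr[m\le\Lambda,\ X_i\ge23\Lambda]\le\Pr[m\le-22\Lambda]\le\frac{\mathbb Em_-}{22\Lambda}.$$
A union bound gives $\Pr[m\le\Lambda]\le(1-\pi)^k+\frac12\mathbb Em_-$. Substituting into (10),
$$R(\theta)+3\lambda\le2(1-\pi)^k.\tag{11}$$

A weighted sum $X$ of independent uniform signs with variance $\sigma^2$ has $\mathbb EX^4\le3\sigma^4$. So does a centered Gaussian. In either case, the Paley–Zygmund inequality and symmetry give
$$\Pr[X\ge\sigma/2]\ge3/32.\tag{12}$$
Suppose there were $11\Lambda$ disjoint sets $I$ of coordinates with $\|\theta_I\|_2\ge46\Lambda$. Then (11) would give $3\lambda\le2(29/32)^{11\Lambda}\le2e^{-\Lambda}$, which is false.

Call $j$ *heavy* if $\theta_j\ge46\Lambda$, and *light* otherwise. There are thus $r<11\Lambda$ heavy coordinates. Group the light coordinates greedily into sets of squared norm between $(46\Lambda)^2$ and $2(46\Lambda)^2$, with a smaller remainder. This shows that $\|\theta_{\rm light}\|_2^2=O(\Lambda^3)$, and proves (i).

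*Part (ii).* The first inequality follows from (9). The second is immediate for light $j$, so assume that $j$ is heavy. Applying (11) with one $X_i$ for each heavy coordinate and $\pi=1/2$ gives
$$R(\theta)\le2^{1-r}.\tag{13}$$

Let $\xi$ be an independent standard logistic variable. Then $s(u)=\Pr[\xi>u]$, $\ell(u)=\mathbb E(\xi-u)_+$, and $\Pr[|\xi|>\Lambda]\le\lambda/2$. Condition on $|\xi|\le\Lambda$, and apply Lemma 4 to the heavy coordinates with
$$\zeta=\xi-\langle\theta_{\rm light},w\rangle,\qquad A=\Lambda+\|\theta_{\rm light}\|_1=O(\sqrt p\,\Lambda^{3/2}).$$
The hypothesis holds because, for heavy $i$, (9) gives
$$\mathbb E[w_i;\ \xi>m,\ |\xi|\le\Lambda]\ge\lambda\theta_i-\lambda/2\ge0.$$
Under the conditional law, $\mathbb EY\le2R(\theta)$. Since $F_j\ge\lambda$, we also have $\Pr[Y>0,w_j=1]\ge F_j-\lambda/2\ge F_j/2$. The lemma and (13) now yield
$$\theta_j^2F_j\le16(r+2)A,\tag{14}$$
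which proves (ii).

*Part (iii).* For $t\le2A$, Markov's inequality gives $\Pr[m\le-t]\le R(\theta)/t\le2A/t^2$, since $R(\theta)\le\log2$.

For $t>2A$, the event $m\le-t$ requires a heavy $j$ with $w_j=-1$ and $\theta_j\ge t/(2r)$. For each such $j$, (9) and (14) give
$$\Pr[m\le0,w_j=-1]\le2F_j=O(r^3A/t^2).$$
Summing over at most $r$ coordinates proves (iii). ∎

## 4 Matching rates of convergence for dropout

Theorem 3 holds for every distribution, and in particular for the empirical one. We apply it to both the population and the sample to match Theorem 1.

From now on $n\ge3$, and $X\lesssim Y$ means $X\le C(\log n)^CY$. We write $\mathbb E_n$ and $\Pr_n$ for averages over a uniformly chosen training example and a fresh mask.

***Dropout Heuristic.*** Let $J(\theta)=\mathbb E_n\ell(\langle\theta,w\rangle)$, and define
$$\lambda=p^{-1/4}n^{-3/2},\qquad\widehat\theta=\arg\min_{\theta\in\mathbb R^p}\ J(\theta)+\tfrac\lambda2\|\theta\|_2^2.$$
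Algorithm 1 approximates $\widehat\theta$. It is the procedure analyzed by Jain et al., with weight decay added.

> **Algorithm 1: Dropout gradient descent with weight decay**
>
> 1. Set $\theta_1=0$ and $T=n^6$.
> 2. For $t=1,\dots,T-1$, draw a uniform index $i\in[n]$ and a fresh mask $b$. With $w=z_i*b$, set
> $$\theta_{t+1}=\Pi\left(\theta_t-\frac{\lambda\theta_t-s(\langle\theta_t,w\rangle)w}{\lambda t}\right),$$
> where $\Pi$ projects onto the Euclidean ball of radius $\sqrt{2/\lambda}$.
> 3. Output $\theta_T$.

**Theorem 5 (Dropout upper bound).** *For all $p\le n$ and every distribution $\tau$ on $\{-1,1\}^p$,*
$$\mathbb E\,\mathcal E(\widehat\theta)\lesssim\rho:=\frac pn+\frac{p^{1/4}}{\sqrt n}.$$
*The output of Algorithm 1 satisfies the same bound.*

The two terms have different sources. Dropout provides curvature along the coordinates with small weights, and these contribute $p/n$. The few other coordinates may have no curvature, but Theorem 3 bounds their variance by about $\sqrt p$.

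Let $\theta^\circ$ minimize $R(\theta)+\frac\lambda2\|\theta\|_2^2$, and let $m^\circ=\langle\theta^\circ,w\rangle$. Define
$$D_v(w)=\ell(m^\circ+\langle v,w\rangle)-\ell(m^\circ)+s(m^\circ)\langle v,w\rangle\ \ge0,$$
and put $D(v)=\mathbb ED_v(w)$ and $D_n(v)=\mathbb E_nD_v(w)$. We need two lemmas, both proved in Appendix B.

**Lemma 6 (Curvature along small weights).** *For every $v\in\mathbb R^p$ and every $I\subseteq\{j:|\theta_j^\circ|\le1\}$,*
$$\mathbb E[s(m^\circ)]\,\min\{\|v_I\|_2^2,1\}\lesssim D(v)+\lambda.$$

**Lemma 7 (Curvature on the sample).** *Fix a positive integer $k\lesssim1$. Let $\mathcal V$ consist of all sums $v'+v''$ in which $\|v'\|_1\le k\sqrt p$, $v''$ has at most $k$ nonzero entries, and $\|v''\|_\infty\le kn\rho$. With probability at least $1-1/n$, every $v\in\mathcal V$ satisfies $D(v)\lesssim D_n(v)+\rho$.*

*Proof of Theorem 5.* *Cost of the weight decay.* For any distribution, Theorem 3(i, ii) shows that the minimizer with penalty parameter $\lambda'\le1$ satisfies
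$$\lambda'\|\theta\|_2^2=O\big((\lambda'p)^{1/3}\log^5(e/\lambda')\big).\tag{15}$$
Let $\varphi(\lambda')$ be the minimum penalized population risk. Then $\varphi(2\lambda')-\varphi(\lambda')$ is bounded by (15), and $\varphi(\lambda')\to\inf R$ as $\lambda'\to0$. Summing over $\lambda'=\lambda/2,\lambda/4,\dots$ gives
$$\mathcal E(\theta^\circ)\lesssim(\lambda p)^{1/3}=p^{1/4}/\sqrt n.$$
Moreover, both $\theta=\theta^\circ$ and $\theta=\widehat\theta$ always satisfy
$$\|\theta\|_\infty\lesssim p^{1/4}\sqrt n\le n\rho,\qquad\lambda\|\theta\|_2^2\lesssim\rho.\tag{16}$$

*Reduction to one gradient.* Let $v=\widehat\theta-\theta^\circ$ and $H=\{j:\max(|\theta_j^\circ|,|\widehat\theta_j|)>1\}$. By Theorem 3(i), $|H|\lesssim1$ and $\|v_{H^c}\|_2\lesssim1$. Together with (16), this gives $\|v\|_1\lesssim n\rho$, and $v\in\mathcal V$ for a nonrandom $k\lesssim1$.

Let $g=\nabla R(\theta^\circ)-\nabla J(\theta^\circ)$. Since $\nabla R(\theta^\circ)=-\lambda\theta^\circ$ and $\widehat\theta$ is optimal on the sample,
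$$R(\widehat\theta)-R(\theta^\circ)=D(v)-\lambda\langle\theta^\circ,v\rangle\lesssim D(v)+\rho,\qquad D_n(v)\le\langle g,v\rangle.\tag{17}$$

Define $F_j$ at $\theta^\circ$ as in Theorem 3, and let $F_j^n=\mathbb E_n[s(m^\circ);w_j=\operatorname{sgn}\theta_j^\circ]$. By (9), the mask average of $s(m^\circ)w_j$ is a variable in $[-1,1]$ with second moment at most $2F_j$. Bernstein's inequality shows that, with probability at least $1-1/n$, for all $j$,
$$|g_j|\lesssim\sqrt{F_j/n}+1/n,\qquad F_j\lesssim F_j^n+1/n.$$
Work on this event and on the event of Lemma 7. Then
$$D_n(v)\lesssim\rho+\sum_j|v_j|\sqrt{F_j/n}.\tag{18}$$

*Coordinates outside $H$.* Using $F_j\le\mathbb Es(m^\circ)$, the Cauchy–Schwarz inequality, and Lemmas 6 and 7,
$$\sum_{j\notin H}|v_j|\sqrt{F_j/n}\le\sqrt{\frac pn\,\mathbb E[s(m^\circ)]\,\|v_{H^c}\|_2^2}\lesssim\sqrt{\rho\,(D_n(v)+\rho)}.\tag{19}$$

*Coordinates in $H$.* Fix $j\in H$. Put $t=|\widehat\theta_j|/2$ and $\widehat m=\langle\widehat\theta,w\rangle$.

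Pair each outcome having $w_j=\operatorname{sgn}\theta_j^\circ$ with the equally likely outcome obtained by dropping coordinate $j$. Dropping it cannot decrease $s(m^\circ)$. It also changes $\widehat m$ by $2t$ in absolute value, so one member of the pair has $|\widehat m|\ge t$. Hence
$$F_j^n\le\Pr\nolimits_n[\widehat m\le-t]+\mathbb E_n[s(m^\circ);\widehat m\ge t].$$

Theorem 3(iii), applied to the sample, gives $t^2\Pr_n[\widehat m\le-t]\lesssim\sqrt p$. For the second term, convexity gives $\ell(m^\circ)+s(m^\circ)m^\circ\le\ell(t/2)+s(m^\circ)t/2$. Whenever $\widehat m\ge t$, it follows that
$$D_v(w)\ge s(m^\circ)\,t/2-e^{-t/2}.$$
Thus $t^2\mathbb E_n[s(m^\circ);\widehat m\ge t]\le2tD_n(v)+2$.

Combining these estimates with Theorem 3(ii) and (16),
$$v_j^2F_j\lesssim(\theta_j^\circ)^2F_j+t^2(F_j^n+1/n)\lesssim\sqrt p+tD_n(v)\lesssim n\rho\,(\rho+D_n(v)).$$
Since $|H|\lesssim1$, the sum over $H$ in (18) obeys the same bound as (19).

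*Conclusion.* We have shown that $D_n(v)\lesssim\rho+\sqrt{\rho(D_n(v)+\rho)}$, so $D_n(v)\lesssim\rho$. Lemma 7 and (17) give $\mathcal E(\widehat\theta)\lesssim\rho$. The excluded event has probability at most $2/n$, and on it $R(\widehat\theta)\le1+\|\widehat\theta\|_1\lesssim n\rho$. This proves the bound in expectation.

For Algorithm 1, we use Theorem 1 of Shamir and Zhang (2013). It concerns projected stochastic gradient descent with steps $1/(\lambda t)$ on a $\lambda$-strongly convex function, with unbiased gradients of second moment at most $G^2$. The expected optimization error of the last iterate is then $O(G^2\log T/(\lambda T))$.

Here $G^2=O(p)$ and the ball contains $\widehat\theta$. By strong convexity, $\mathbb E\|\theta_T-\widehat\theta\|_2\lesssim\sqrt{p/T}/\lambda$. Since $R$ is $\sqrt p$-Lipschitz, the additional risk is $\lesssim p^{5/4}n^{-3/2}\le p/n$. ∎

### 4.1 Application: Gaussian dropout

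Fast dropout (Wang and Manning, 2013) replaces the masked margin by a Gaussian with the same mean and variance. In our setting, this amounts to drawing each $b_j$ from $\mathcal N(1/2,1/4)$. The replacement removes the slow term entirely.

**Theorem 8.** *For Gaussian dropout and all $p\le n$, the minimax excess risk is at least $cp/n$, and $\mathbb E\,\mathcal E(\widehat\theta)\lesssim p/n$ for every $\tau$.*

*Proof.* The lower bound in Appendix A covers both kinds of mask.

For the upper bound, write $w=(z+\mu)/2$, where $\mu$ is now standard Gaussian and independent of $z$. Inequalities (10)–(12) hold with the same proofs. Split $\langle\theta,\mu\rangle$ into $11\Lambda$ i.i.d. Gaussians. The contradiction following (12) then shows that every penalized minimizer has $\|\theta\|_2^2<11\Lambda(46\Lambda)^2$. Consequently, the cost of the weight decay is $\lesssim\lambda\le1/n$, and $\|v\|_2\lesssim1$.

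Follow the proof of Theorem 5 with $\rho=p/n$, $H=\emptyset$, and $F_j$ replaced by $\mathbb Es(m^\circ)$. Bernstein's inequality still applies, because
$$\big(\mathbb E_b[s(m^\circ)w_j]\big)^2\le\mathbb E_b[s(m^\circ)^2]\,\mathbb E_b[w_j^2]\le\tfrac12\mathbb E_bs(m^\circ).$$
Appendix B verifies Lemma 6, with $I=[p]$, and Lemma 7 for Gaussian masks. Thus (17)–(19) hold, and the conclusion follows as before. ∎

### 4.2 Comparison to related work

Wager et al. (2013) interpret dropout as adaptive $L_2$ regularization through a quadratic approximation. Wager et al. (2014) prove classification bounds under a Poisson topic model. Blanchet et al. (2023) prove that dropout training converges to its population solution for a fixed distribution. The closest finite-sample result is that of Jain et al. (2015). Applied to the logistic loss on a ball of radius $W$, it carries a factor $e^{\Theta(W\sqrt p)}$. Theorem 5 needs no radius, and Theorem 1 shows that a factor exponential in $p$ is unavoidable in any radius-free $1/n$ bound.

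Our lower bound builds on two earlier ideas. Hazan, Koren and Levy (2014) proved an $\Omega(\sqrt{W/n})$ bound for ordinary logistic regression, with real features of norm at most one and $n$ subexponential in $W$. The device of balancing two badly misclassified examples against common examples is theirs. Helmbold and Long (2015) showed that the dropout penalty stays bounded when a single weight tends to infinity, which is the effect our extra feature exploits. We make the construction survive masking on binary features, and prove that dropout itself limits its effective scale to $\sqrt p$.

Without dropout, fast rates for the maximum likelihood estimator are known under regularity assumptions on the design, with a dependence on the norm of the optimum (Ostrovskii and Bach, 2021; Chardon, Lerasle and Mourtada, 2024). Fast rates for arbitrary bounded designs are known for predictors that are not linear models (Foster et al., 2018; Mourtada and Gaïffas, 2022). Our lower bound does not apply to such predictors.

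***Note.*** As in Jain et al., the results concern the dropout risk at rate $1/2$. We have not optimized the logarithmic factors or the number of iterations. We do not determine the minimax rate for $p<\log^2n$ or for other dropout rates.

## References

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.

J. Blanchet, Y. Kang, J. L. Montiel Olea, V. A. Nguyen, and X. Zhang. Dropout training is distributionally robust optimal. *JMLR*, 2023.

H. Chardon, M. Lerasle, and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.

D. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. In *COLT*, 2018.

E. Hazan, T. Koren, and K. Y. Levy. Logistic regression: Tight bounds for stochastic and online optimization. In *COLT*, 2014.

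D. Helmbold and P. Long. On the inductive bias of dropout. *JMLR*, 2015.

P. Jain, V. Kulkarni, A. Thakurta, and O. Williams. To drop or not to drop: Robustness, consistency and differential privacy properties of dropout. arXiv:1503.02031, 2015.

J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, 2022.

D. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics*, 2021.

R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*, 2013.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NIPS*, 2010.

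S. Wager, S. Wang, and P. Liang. Dropout training as adaptive regularization. In *NIPS*, 2013.

S. Wager, W. Fithian, S. Wang, and P. Liang. Altitude training: Strong bounds for single-layer dropout. In *NIPS*, 2014.

S. Wang and C. Manning. Fast dropout training. In *ICML*, 2013.

## A Remaining lower bounds

### A.1 Proof of the $p/n$ bound in Theorems 1 and 8

Let $\beta=1/(4\sqrt n)$. For $\sigma\in\{-1,1\}^p$, draw the $z_j$ independently with means $\beta\sigma_j$. Under either kind of mask, the $w_j$ are independent, with $\mathbb Ew_j=\beta\sigma_j/2$ and $\mathbb Ew_j^2=1/2$.

Given $\theta$, let $S=\{j:\theta_j\sigma_j\le0\}$, and obtain $\theta'$ by setting these coordinates to zero. Jensen's inequality and the monotonicity of $\ell$ give $R(\theta')\le R(\theta)$.

Put $m'=\langle\theta',w\rangle$. If $z$ were uniform, $m'$ would be symmetric and $\mathbb Es(m')$ would equal $1/2$. The law of $z$ is within total variation distance $\sqrt{p\beta^2/2}\le1/4$ of uniform. Hence $\mathbb Es(m')\ge1/4$.

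The variable $X=\frac\beta2\sum_{j\in S}\sigma_jw_j$ is independent of $m'$, and satisfies $\mathbb EX^2\le\mathbb EX=\beta^2|S|/4$. Since $\ell''\le1/4$,
$$\inf R\le\mathbb E\ell(m'+X)\le R(\theta')-\tfrac14\mathbb EX+\tfrac18\mathbb EX^2\le R(\theta)-\frac{\beta^2|S|}{32}.$$

Flipping one $\sigma_j$ changes the law of the sample by at most $\sqrt{3n\beta^2/2}\le1/3$ in total variation. For uniform $\sigma$, the output of any algorithm therefore has $\mathbb E|S|\ge p/3$. Its expected excess risk is at least $p/(1536n)$. ∎

### A.2 Proof of Proposition 2

Let $K=8n$. In each case we give distributions $\tau_0,\bar\tau$ and a linear function $h$ with two properties:

- If $h(\theta)\le K$, the excess risk under $\tau_0$ is at least $\ell(1)/4$.
- The risk under $\bar\tau$ is at least $h(\theta)/2$.

Let $\tau_1=(1-\frac1{2n})\tau_0+\frac1{2n}\bar\tau$. If $h(\theta)>K$, the excess risk under $\tau_1$ is at least $2-\log2$. The laws of $n$ samples from $\tau_0$ and $\tau_1$ are within total variation distance $1/2$. Hence the minimax excess risk is at least $\ell(1)/16$.

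*(a)* Form $r=\lceil\log_2K\rceil$ blocks of four coordinates. Let $\Theta_k$ be the sum of $\theta$ over block $k$, with $\Theta_0=0$, and take $h(\theta)=\Theta_r$.

To sample from $\tau_0$, choose $k\in[r]$ with probability proportional to $2^{-k}$. Give block $k$ three positive entries, block $k-1$ (if present) none, and every other block two. Arrange each block uniformly at random, and fill unused coordinates with uniform signs.

Given $k$, the mean margin is $\Theta_k/2-\Theta_{k-1}$. This is the exact margin if $\theta$ is constant on each block and zero elsewhere. The choice $\Theta_k=3^k$ therefore separates the data, and the infimum of the risk is zero.

The overall mean margin telescopes to $\Theta_r/(2^{r+1}-2)$. By Jensen's inequality, the risk is at least $\ell(1)$ when $\Theta_r\le K$. For $\bar\tau$, make block $r$ entirely negative and all other coordinates uniform. Its risk is at least $\ell(-\Theta_r)\ge\Theta_r$.

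*(b)* Let $\tau_0$ be uniform on $\{1,1/K\}$, let $\bar\tau$ be the point mass at $-1$, and take $h(\theta)=\theta$. The excess risk under $\tau_0$ is $(\ell(\theta)+\ell(\theta/K))/4$. The risk under $\bar\tau$ is at least $\theta/2$. ∎

## B Curvature of the dropout risk

### B.1 Proof of Lemma 6

By (9), $\mathbb E[m^\circ s(m^\circ)]\ge0$. Therefore
$$\mathbb E[s(m^\circ);m^\circ<-1]\le\mathbb E[s(m^\circ)m^\circ_+]\le\Lambda\,\mathbb E[s(m^\circ);m^\circ\ge0]+\lambda.$$
Since $s(u)\le4\ell''(u)$ for $u\ge-1$, we obtain
$$\mathbb Es(m^\circ)\le4(\Lambda+1)\mathbb E\ell''(m^\circ)+\lambda.\tag{20}$$

As in Bach (2010), $|\ell'''|\le\ell''$ implies $e^{-|h|}\le\ell''(u+h)/\ell''(u)\le e^{|h|}$. Integrating twice gives
$$D_v(w)\ge\tfrac13\ell''(m^\circ)\min\{\langle v,w\rangle^2,1\}.\tag{21}$$

By Theorem 3(i), $I$ can be partitioned into $O(\Lambda^3)$ sets on each of which $\theta^\circ$ has norm at most $2$. One of them, say $I'$, satisfies $\|v_I\|_2^2\lesssim\|v_{I'}\|_2^2$. Condition on $z$ and on $\mu$ outside $I'$. Then, for constants $m_0$ and $\delta_0$,
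$$m^\circ=m_0+X/2,\qquad\langle v,w\rangle=\delta_0+X'/2,$$
where $X=\langle\theta^\circ_{I'},\mu\rangle$ and $X'=\langle v_{I'},\mu\rangle$.

By (12) and symmetry, $|\langle v,w\rangle|\ge\|v_{I'}\|_2/4$ with probability at least $3/32$. By Chebyshev's inequality, $|X|>8$ with probability at most $2/32$. So (21) bounds the conditional mean of $D_v(w)$ below by $c\,\ell''(m_0)\min\{\|v_{I'}\|_2^2,1\}$.

The conditional mean of $\ell''(m^\circ)$ is at most $\ell''(m_0)\mathbb Ee^{|X|/2}\le4\ell''(m_0)$. Removing the conditioning and applying (20) proves the lemma.

*Gaussian masks.* Here $\|\theta^\circ\|_2\lesssim1$. Write $\mu$ as a sum of $k=1+\lceil\|\theta^\circ\|_2^2\rceil$ i.i.d. Gaussian vectors, and condition on $z$ and all but one of them. Then $X$ has variance at most $1$, and $X'$ has variance $\|v\|_2^2/k$. The same argument proves the lemma with $I=[p]$. ∎

### B.2 Proof of Lemma 7

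We apply the sampling argument for margin bounds of Schapire et al. (1998) at several scales. The use of smoothness follows Srebro, Sridharan and Tewari (2010).

Let $h_v(w)=\sqrt{D_v(w)}$. As a function of $\langle v,w\rangle$, the quantity $D_v(w)$ is nonnegative and has second derivative at most $1/4$. Its squared derivative is therefore at most $D_v(w)/2$, and so
$$|h_v(w)-h_u(w)|\le|\langle v-u,w\rangle|.$$
For $v\in\mathcal V$, we also have $D_v(w)\le|\langle v,w\rangle|\le M$, where $M=k\sqrt p+k^2n\rho\lesssim n\rho$.

Consider the $O(\log n)$ scales $a=2^i/\sqrt n\le\sqrt M$, $i\ge0$. Fix one, and let $v=v'+v''\in\mathcal V$. The vector $v'$ is the mean of a distribution on $\{0,\pm k\sqrt p\,e_1,\dots,\pm k\sqrt p\,e_p\}$. Replace $v'$ by the average of
$$N=\lceil2k^2p\log(4n)/a^2\rceil$$
independent draws from this distribution. Round each entry of $v''$ toward zero to a multiple of $a/k$. Call the sum of the two resulting vectors $u$.

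By Hoeffding's inequality, for each $w\in[-1,1]^p$ we have $|\langle v-u,w\rangle|>2a$ with probability at most $1/(2n)$. Some realization of $u$ therefore satisfies
$$\Pr[|h_v-h_u|>2a]+\Pr\nolimits_n[|h_v-h_u|>2a]\le1/n.\tag{22}$$
All possible $u$ lie in a finite set $\mathcal V_a$ that does not depend on the sample, and $\log|\mathcal V_a|\lesssim1+p/a^2$.

For fixed $u$, the quantity $\Pr_n[h_u\ge3a]$ is an average of $n$ i.i.d. variables in $[0,1]$. The multiplicative Chernoff bound and a union bound show that, with probability at least $1-1/n$, for all $a$ and all $u\in\mathcal V_a$,
$$\Pr[h_u\ge3a]\lesssim\Pr\nolimits_n[h_u\ge3a]+\frac{1+p/a^2}n.$$
Combining this with (22) and Markov's inequality,
$$a^2\Pr[h_v\ge5a]\lesssim a^2\Pr\nolimits_n[h_v\ge a]+\frac{a^2+p}n\lesssim D_n(v)+\rho.$$
The lemma follows from $D(v)\le25/n+100\sum_aa^2\Pr[h_v\ge5a]$.

*Gaussian masks.* Apply the same proof, with $\rho=p/n$, to $D_v(w)\mathbf 1\{\|w\|_\infty\le\omega\}$, where $\omega=C\sqrt{\log n}$. This multiplies $M$ by $\omega$ and $N$ by $\omega^2$. For $C$ large, the omitted part of $D(v)$ is at most $\|v\|_1\,\mathbb E[\|w\|_\infty;\|w\|_\infty>\omega]\lesssim1/n$. ∎
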